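\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ou}{\overline{u}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ov}{\overline{\mathbf v}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\na}{\nabla}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Local exact controllability of a chemotaxis system by a nonnegative control: critical time and density threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Keller--Segel system with logarithmic sensitivity and consumption in a smooth bounded domain of any dimension, with no-flux boundary conditions. The control is scalar and localized, and it can only remove the chemical. The state consists of the cell density and the logarithmic gradient of the chemical. For each smooth positive trajectory we identify a critical time, which may be its whole lifespan. Local exact controllability, for data of the same mass and with a cost linear in the initial error, holds after this time and fails before it. For a homogeneous state the critical time is finite if and only if the density exceeds an explicit threshold and avoids a finite set. This is always so when the two diffusivities are equal. In that case, for bounded densities and under a nondegeneracy condition, the critical time is, up to a bounded error, the sum of the half-periods of the modes that keep one sign in the control region. In one dimension the same condition on the density gives global controllability in large time.
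\end{abstract}

\noindent{\bf Key Words.} Exact controllability, chemotaxis, nonnegative control, minimal time, Hopf--Cole transformation

\noindent{\bf Mathematics Subject Classification (2020).} 93B05, 35K51, 92C17

\section{Introduction and the main results}

Bacteria that follow a nutrient, and endothelial cells that follow a tumor growth factor, consume the signal that guides them. A classical model for both situations \cite{KS,LSN}, with a control added, is
\begin{equation}\label{model}
\left\{\begin{array}{ll}
u_t=\na\cdot(D\na u-\chi u\na\ln c),&(x,t)\in Q,\\
c_t=\Delta c-\mu uc-hc,&(x,t)\in Q,\\
\partial_\nu u=\partial_\nu c=0,&(x,t)\in\Sigma.
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\geq1$, is a smooth bounded connected open set, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The unknowns are the cell density $u$ and the concentration $c>0$, and $D,\chi,\mu$ are positive constants. The Hopf--Cole transformation $w=-\ln c$ gives
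\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t=\na\cdot(D\na u+\chi u\na w),&(x,t)\in Q,\\
w_t=\Delta w-|\na w|^2+\mu u+h,&(x,t)\in Q,\\
\partial_\nu u=\partial_\nu w=0,&(x,t)\in\Sigma,\\
(u,w)(x,0)=(u_0,w_0)(x),&x\in\Omega.
\end{array}\right.
\end{equation}
This is a closed system for $u$ and $\mathbf v=\na w$, and we take $(u,\mathbf v)$ as the state.

The function $h$ is the dose of an inhibitor applied in a nonempty open set $\omega\subset\Omega$. A dose cannot be negative. We therefore call $h$ \emph{admissible} if
$$h\in L^\infty(Q),\qquad h\geq0,\qquad h=0\ \text{ outside }\ \omega\times(0,T).$$
We ask when such a control can bring the system exactly onto an untreated trajectory, and how long this takes.

The controllability of this model was first studied by Tao and Zhang \cite{TZ}, with drug treatment as motivation. For $D=1$ and $n\leq3$, they proved that the system for $(u,\mathbf v)$ with Dirichlet conditions is locally exactly controllable to trajectories near a constant state. Their control is an unrestricted vector field in the equation for $\mathbf v$. It need not be a gradient, so it need not correspond to any $h$ in \eqref{model}. For other chemotaxis systems, local results are proved in \cite{GZ1,GZ2,Ba}, and in \cite{CG1,CG2} with a control on the chemical and spatially homogeneous targets. Tao and Yang \cite{TY} recently obtained small-time global controllability of a chemotaxis--fluid system with nonnegative \emph{states}, using boundary controls on all the unknowns. None of these results restricts the sign of the control.

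Fix $p>\max\{n,4\}$ and let $X=C(\oO)\times W^{1,p}(\Omega)$. A \emph{trajectory} is a solution $(\ou,\ow)\in C^\infty(\oO\times[0,\overline T))$ of \eqref{sys} with $h=0$ and $\ou>0$, where $0<\overline T\leq\infty$. No smallness is assumed. We write $\ov=\na\ow$.

\begin{definition}\label{def}
System \eqref{sys} is \emph{positively controllable} to the trajectory at time $T<\overline T$ if there are $\delta,C>0$ with the following property. Whenever $(u_0,w_0)\in X$ satisfies
$$\int_\Omega u_0=\int_\Omega\ou(0),\qquad \varepsilon:=\|u_0-\ou(0)\|_{L^\infty}+\|\na w_0-\ov(0)\|_{L^p}\leq\delta,$$
there is an admissible $h$ with $\|h\|_{L^\infty}\leq C\varepsilon$ for which \eqref{sys} has a solution in $C([0,T];X)$ with $u>0$ and
\begin{equation}\label{target}
u(T)=\ou(T),\qquad \na w(T)=\ov(T).
\end{equation}
\end{definition}

The mass condition is necessary, since $\int_\Omega u$ is conserved. Condition \eqref{target} fixes $c(T)$ up to a constant factor, and it implies $u=\ou$ at all later times without further control.

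The answer is expressed through the adjoint system
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\varphi_t=D\Delta\varphi-\chi\ov\cdot\na\varphi+\mu\psi,&(x,t)\in Q,\\
-\psi_t=\Delta\psi+2\na\cdot(\psi\ov)+\chi\na\cdot(\ou\na\varphi),&(x,t)\in Q,\\
\partial_\nu\varphi=\partial_\nu\psi=0,&(x,t)\in\Sigma,
\end{array}\right.
\end{equation}
which conserves $\int_\Omega\psi$. We say that a solution $\Phi=(\varphi,\psi)\in C^\infty(\oO\times[0,T])$ is \emph{one-signed on $[0,T]$} if
$$\int_\Omega\psi=0,\qquad\psi\not\equiv0,\qquad\psi\geq0\ \text{ in }\ \omega\times(0,T).$$
The \emph{critical time} of the trajectory is
$$T_*=\sup\{T\in(0,\overline T):\ \text{\eqref{adj} has a solution that is one-signed on }[0,T]\},\qquad \sup\emptyset=0.$$

\begin{theorem}\label{t1}
For every trajectory the following statements hold.

{\rm(i)} If $T_*<T<\overline T$, then \eqref{sys} is positively controllable to the trajectory at time $T$.

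{\rm(ii)} If $0<T<T_*$, then it is not.

{\rm(iii)} Suppose that a one-signed solution on $[0,T]$ has $\psi>0$ on $\overline\omega\times[0,T]$. Then there are $\eta>0$ and data of the correct mass, arbitrarily close to $(\ou,\ow)(0)$ in $X$, for which no admissible control of any size achieves \eqref{target} while keeping $|u-\ou|+|w-\ow|\leq\eta$ in $Q$. If $\overline\omega\neq\oO$, the hypothesis holds for all small $T$, and in particular $T_*>0$.
\end{theorem}

We next study $T_*$ for the homogeneous trajectory $(\ou,\ov)=(m,0)$, where $m>0$. Put
$$a=\sqrt{\chi\mu m}.$$
Below, $\lambda$ and $\lambda'$ are \emph{positive} eigenvalues of the Neumann operator $-\Delta$, counted without multiplicity, and $E_\lambda$ is the eigenspace. Define
\begin{align*}
\cS&=\{\lambda:\ \text{some }e\in E_\lambda\setminus\{0\}\text{ satisfies }e\geq0\text{ in }\omega\},\qquad \lambda_\omega=\max(\cS\cup\{0\}),\\
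\cS^+&=\{\lambda:\ \text{some }e\in E_\lambda\text{ satisfies }e>0\text{ on }\overline\omega\}.
\end{align*}
Let $\mathcal E$ be the set of positive numbers of the form
\begin{equation}\label{res}
(1+D)\sqrt{D\lambda\lambda'}-D(\lambda+\lambda'),
\end{equation}
where $\lambda\neq\lambda'$ and some nonzero element of $E_\lambda\oplus E_{\lambda'}$ is nonnegative in $\omega$. The sets $\cS$ and $\mathcal E$ are finite (Lemma \ref{finite}).

\begin{theorem}\label{t2}
The homogeneous trajectory of density $m$ has a finite critical time if and only if
\begin{equation}\label{thr}
4\chi\mu m>(D-1)^2\lambda_\omega\qquad\text{and}\qquad\chi\mu m\notin\mathcal E.
\end{equation}
If $D=1$, this condition holds for every $m>0$ and every $\omega$.
\end{theorem}

\begin{theorem}\label{t3}
Let $D=1$ and $a_0>0$. There is $C=C(\Omega,\omega,a_0)$ such that, whenever $0<a\leq a_0$, the critical time of the homogeneous trajectory satisfies
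\begin{equation}\label{law}
\frac\pi a\sum_{\lambda\in\cS^+}\frac1{\sqrt\lambda}-C\ \leq\ T_*\ \leq\ \frac\pi a\sum_{\lambda\in\cS}\frac1{\sqrt\lambda}+C.
\end{equation}
\end{theorem}

In the nondegenerate case $\cS=\cS^+$, this determines $T_*$ up to a bounded error. For example, let $\Omega=(0,\pi)$ and $\omega=(0,b)$, with $N<\pi/(2b)<N+1$ for an integer $N\geq1$. Then $\cS=\cS^+=\{1,4,\dots,N^2\}$. The threshold in \eqref{thr} is $4\chi\mu m>(D-1)^2N^2$, and for $D=1$,
$$T_*=\frac{\pi}{\sqrt{\chi\mu m}}\Big(1+\frac12+\dots+\frac1N\Big)+O(1)\qquad\text{as }m\to0.$$

Our last result allows large data. We say that an uncontrolled solution \emph{relaxes to $m$} if it is global and $(u,\na w)(t)\to(m,0)$ uniformly as $t\to\infty$.

\begin{theorem}\label{t4}
Assume \eqref{thr}, and let $(\ou,\ow)$ be a trajectory that relaxes to $m$. Let $(u_0,w_0)\in X$, with $u_0\geq0$, be data whose uncontrolled solution also relaxes to $m$. Then for every sufficiently large $T$ there is an admissible control $h_T$ that achieves \eqref{target} with $u\geq0$, and $\|h_T\|_{L^\infty}\to0$ as $T\to\infty$. If $n=1$, the relaxation assumptions hold for every maximal trajectory of mean density $m$ and all data in $X$ with $u_0\geq0$ of mean $m$.
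\end{theorem}

\begin{remark}
The Hopf--Cole variables are the right ones for this problem. After linearization at a homogeneous state, the perturbation $z$ of $w$ satisfies $\frac d{dt}\int_\Omega z=\int_\Omega h\geq0$. So the level of $w$ can only be moved one way, and it is exactly this level that $\mathbf v$ ignores. Each remaining mode is a damped oscillator. An inhibitor can move a mode in $\cS$ both ways only by waiting for half a period, and the inequality in \eqref{thr} says that none of these modes is overdamped or critically damped. Thus the value $D=1$, chosen in \cite{TZ} for simplicity, has a special role here.
\end{remark}

\begin{remark}
The proofs show that the stronger obstruction {\rm(iii)} applies for every $T$ if $4a^2\leq(D-1)^2\lambda$ for some $\lambda\in\cS^+$. For $D=1$ it applies to every $T$ below the lower bound in \eqref{law}. We do not decide the case $T=T_*$, and we do not exclude that controls which take the state far from the trajectory succeed before $T_*$. All four theorems remain true with the constraint $h\leq0$, by replacing $\varepsilon$ with $-\varepsilon$ in Section 4.
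\end{remark}

For linear ordinary differential equations, controllability with one-signed controls was characterized by Saperstone and Yorke \cite{SY} and Brammer \cite{Br}. Besides the rank condition, no real eigenvector of the adjoint may give an observation of one sign. Infinite-dimensional versions are known for approximate controllability; see \cite{So}. Exact controllability of parabolic equations under positivity constraints is studied in \cite{LTZ,PZ}, and for systems with state constraints in \cite{LM}. In \cite{LTZ,PZ} the target is sustained by a strictly positive control, so that small corrections of either sign are allowed. A positive minimal time appears there as well, and the use of a one-signed adjoint solution to detect it can be found in \cite{PZ}. Our target has the control $h=0$, which leaves no room for such corrections. Theorem \ref{t2} is a Brammer criterion for exact controllability of a nonlinear parabolic system. We know of no earlier result of this kind.

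The main step is a construction inside $\omega$. If $D\ln u+\chi w$ is prescribed there, the cell equation becomes a transport equation, which can be solved backward in time. We use this fact twice. First, it removes a fictitious control (in the sense of \cite{GP,DL}) from the cell equation, at the price of a compact error in the initial state. Second, it gives an explicit solution of the linearized system that is supported in $\omega$, vanishes at the final time, and has a nonnegative control. A multiple of this control dominates all the corrections of variable sign. The compact error is then absorbed by approximate controllability, which holds after time $T_*$. By duality, the same construction bounds one-signed adjoint solutions in the ill-posed direction of time. This bound reduces Theorems \ref{t2} and \ref{t3} to finitely many modes.

Section 2 contains well-posedness results and the relaxation property in one dimension. Section 3 treats the linearized system with nonnegative controls. The four theorems are proved in Section 4.

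\section{Well-posedness and global trajectories}

Fix a trajectory and $T<\overline T$. For $Y=(y,z)$, define $\cL=(\cL_1,\cL_2)$ by
$$\cL_1Y=y_t-\na\cdot(D\na y+\chi y\ov+\chi\ou\na z),\qquad\cL_2Y=z_t-\Delta z+2\ov\cdot\na z-\mu y.$$
Given $F=(\mathbf f,g)$ and $k=(k_1,k_2)$, consider
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
\cL_1Y=\na\cdot\mathbf f+k_1,\qquad\cL_2Y=g+k_2,&(x,t)\in Q,\\
(D\na y+\mathbf f)\cdot\nu=\partial_\nu z=0,&(x,t)\in\Sigma,
\end{array}\right.
\end{equation}
in the weak sense. For $Y=(u-\ou,w-\ow)$, system \eqref{sys} is \eqref{lin} with
$$k=(0,h),\qquad F=\mathcal N(Y):=(\chi y\na z,-|\na z|^2).$$
The map $\mathcal N$ is a bounded quadratic map from $X$ to $W:=L^p(\Omega)^n\times L^{p/2}(\Omega)$.

Let $H=L^2(\Omega)^2$, with scalar product $\langle\cdot,\cdot\rangle$. The subspaces of $X$ and $H$ on which $\int_\Omega y=0$ are denoted by $X_0$ and $H_0$. They are preserved by \eqref{lin} when $k_1=0$. For $b\in\mathbb R$, the pair $(0,b)$ solves the homogeneous system, and adding it to $Y$ does not change $\mathcal N(Y)$.

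The linear results of Sections 2 and 3 allow $\mu=0$. We call a constant \emph{uniform} if it depends only on $\Omega,\omega,D,\chi,p,T$ and on upper bounds for $\mu$, for $1/\ou$ and for finitely many derivatives of $(\ou,\ov)$ on $\overline Q$. Let $\mathbf S(t)=(e^{tD\Delta},e^{t\Delta})$ be the pair of Neumann heat semigroups, which is strongly continuous on $X$, and let $\gamma=\frac12+\frac n{2p}<1$.

\begin{lemma}\label{wp}
The following statements hold on $[t_0,T]\subset[0,T]$, with uniform constants.

{\rm(a)} If $Y(t_0)\in X$, $F\in L^\infty(t_0,T;W)$ and $k\in L^\infty$, then \eqref{lin} has a unique solution in $C([t_0,T];X)$, and
$$\|Y(t)-\mathbf S(t-t_0)Y(t_0)\|_X\leq C(t-t_0)^{1-\gamma}\big(\|Y(t_0)\|_X+\|F\|_{L^\infty(W)}+\|k\|_{L^\infty}\big).$$

{\rm(b)} If $Y(t_0)\in H$ and $F,k\in L^2$, there is a unique solution in $C([t_0,T];H)\cap L^2(t_0,T;H^1)$. For some $\kappa,c_0>0$,
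\begin{equation}\label{energy}
\frac d{dt}\int_\Omega(\kappa y^2+z^2)+c_0\int_\Omega|\na Y|^2\leq C\|Y\|_H^2+2\int_\Omega\big(\kappa k_1y-\kappa\mathbf f\cdot\na y+(g+k_2)z\big).
\end{equation}

{\rm(c)} Let $\mathcal O$ be relatively open in $\oO$, let $\mathcal O'\subset\mathcal O$ be compact, and let $0<\tau\leq\min\{1,t-t_0\}$. If $F$ and $k$ vanish in $\mathcal O\times(t-\tau,t)$, then the solution in {\rm(b)} is smooth in $\mathcal O\times(t-\tau,t]$, and for each $j$,
$$\|Y(t)\|_{C^j(\mathcal O')}\leq C_j\tau^{-C_j}\|Y\|_{L^2(t-\tau,t;H^1)},$$
where $C_j$ also depends on $\mathcal O$ and $\mathcal O'$.
\end{lemma}

\pf{Proof} We use the standard estimates (see \cite[Lemma 1.3]{Wi})
$$\|e^{tD\Delta}\na\cdot\mathbf f\|_{C(\oO)}+\|e^{t\Delta}g\|_{W^{1,p}}\leq Ct^{-\gamma}\|(\mathbf f,g)\|_W,\qquad0<t\leq T.$$
The coupling terms $(\chi y\ov+\chi\ou\na z,\,-2\ov\cdot\na z+\mu y)$ define a bounded map from $X$ to $W$. Duhamel's formula and the singular Gronwall inequality give (a).

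For (b), test the equations with $\kappa y$ and $z$. If $\kappa$ is small, the term $\kappa\chi\int\ou\na z\cdot\na y$ is absorbed by the two diffusion terms. This proves \eqref{energy} and the coercivity needed for the variational theory.

For (c), localize and apply the regularity theory of the scalar Neumann problem \cite{LSU}, first to $z$ and then to $y$. Since $y$ enters the equation for $z$ without derivatives, each such round gains one spatial derivative for both components. The time cutoffs cost powers of $1/\tau$. \eop

Let $U(t,s)$ be the evolution operator of \eqref{lin} with $F=0$ and $k=0$. By (b) and (c), it maps $H$ boundedly into $C^2(\oO)^2$ when $t>s$. By (a) and the contraction principle, the nonlinear problem has at most one solution in $C([0,T];X)$. If $\|Y(0)\|_X+\|h\|_{L^\infty}$ is small, this solution exists and satisfies
\begin{equation}\label{small}
\|Y\|_{C([0,T];X)}\leq C\big(\|Y(0)\|_X+\|h\|_{L^\infty}\big).
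\end{equation}

After time reversal, \eqref{adj} has the same structure as \eqref{lin}, with $(\psi,\varphi)$ in place of $(y,z)$. Hence Lemma \ref{wp} applies to it too. Integration by parts gives
\begin{equation}\label{dual}
\langle Y(t_2),\Phi(t_2)\rangle-\langle Y(t_1),\Phi(t_1)\rangle=\int_{t_1}^{t_2}\!\!\int_\Omega\big(k_1\varphi+(k_2+g)\psi-\mathbf f\cdot\na\varphi\big).
\end{equation}

The next result is of a known type; compare \cite{TWW}. We give the proof for our range of parameters.

\begin{proposition}\label{oned}
Let $n=1$ and $\mu>0$. If $(u_0,w_0)\in X$ and $u_0\geq0$ has mean $m>0$, then the uncontrolled solution relaxes to $m$.
\end{proposition}

\pf{Proof} A local solution exists by the contraction principle. For $t>0$ it is smooth, and $u>0$ by the strong maximum principle. It continues as long as $u$ and $v=w_x$ stay bounded. We have $v_t=v_{xx}+(\mu u-v^2)_x$, with $v=0$ on $\partial\Omega$, and so
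\begin{equation}\label{entropy}
\frac d{dt}\int_\Omega\Big(\mu u\ln u+\frac\chi2v^2\Big)=-\mu D\int_\Omega\frac{u_x^2}u-\chi\int_\Omega v_x^2.
\end{equation}
Fix a small $t_0>0$. Then $\|u\|_{L^1}$ and $\|v\|_{L^2}$ are bounded for $t\geq t_0$. Let $M_u$ and $M_v$ be the suprema of $u$ and $|v|$ on $\Omega\times[t_0,t]$. On this time interval,
$$\|uv\|_{L^{3/2}}\leq\|u\|_{L^6}\|v\|_{L^2}\leq CM_u^{5/6},\qquad\|v^2\|_{L^{3/2}}\leq CM_v^{2/3}.$$
Both the Neumann and the Dirichlet semigroup satisfy $\|e^{s\Delta}\partial_xf\|_{L^\infty}\leq Cs^{-5/6}e^{-s/C}\|f\|_{L^{3/2}}$. Duhamel's formula gives
$$M_u\leq C+CM_u^{5/6},\qquad M_v\leq C+CM_u+CM_v^{2/3},$$
with $C$ independent of $t$. So the solution is global, and by parabolic regularity $(u,v)$ and all its derivatives are bounded for $t\geq2t_0$. By \eqref{entropy}, the function $\|u_x\|_{L^2}^2+\|v_x\|_{L^2}^2$ is integrable at infinity. It is also uniformly continuous, so it tends to zero. The claim follows. \eop

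\section{Null controllability of the linearized system}

On an interval $J=[t_1,t_2]\subset[0,T]$ we use the weight and the norm
$$\rho(t)=e^{-K/(t_2-t)},\qquad\|F\|_{\mathcal F}=\|F/\rho^2\|_{L^\infty(J;W)}.$$
Let $\mathbb B$ be the set of pairs $(Z,F)$ with $Z\in X_0$, $\|Z\|_X\leq1$ and $\|F\|_{\mathcal F}\leq1$. The main result of this section says that nonnegative controls give null controllability in any short time, up to a compact error in the initial state.

\begin{proposition}\label{key}
There are uniform constants $\tau_0\in(0,1]$ and $K>0$ with the following property. If $\tau=t_2-t_1\in(0,\tau_0]$, there is an affine map $(Z,F)\mapsto(Y,h)$ on $\mathbb B$ such that $h$ is admissible on $J$, the function $Y$ solves \eqref{lin} on $J$ with source $F$ and $k=(0,h)$, and
$$0\leq h\leq C_0,\qquad\|Y(t)\|_X\leq C_0\rho(t),$$
$$Y(t_1)=Z+R,\qquad R\in X_0,\qquad\|R\|_{C^2(\oO)}\leq C_0.$$
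For each fixed $\tau$, the constant $C_0$ is uniform.
\end{proposition}

Choose $x_0$ and $r>0$ with $B_{6r}\subset\omega$, where $B_s=B(x_0,s)$. We first allow controls of arbitrary sign in both equations.

\begin{lemma}\label{two}
Let $I=[t_0,t_0+\tau]\subset[0,T]$, with $\tau\leq1$. There is a linear map $Z\in X\mapsto k\in C_c^\infty(B_r\times(t_0,t_0+\tau))^2$ such that the solution of \eqref{lin} with $F=0$ and $Y(t_0)=Z$ vanishes at $t_0+\tau$, and
$$\sup_{t\in I}\big(\|k(t)\|_{C^2}+\|Y(t)\|_X\big)\leq e^{C_1/\tau}\|Z\|_X,$$
where $C_1$ is uniform.
\end{lemma}

\pf{Proof} Take $t_0=0$ and $\omega_1=B_{r/2}$. We use the Carleman inequality for the Neumann problem \cite{FI,FGGP}. There are a positive function $\alpha\in C^2(\oO)$ and constants $C,s_0$ such that, for $s\geq s_0\tau$ and $\vartheta=s/(t(\tau-t))$,
\begin{align*}
&\int_0^\tau\!\!\int_\Omega e^{-2\alpha\vartheta}\big(\vartheta^{j-1}|\Delta q|^2+\vartheta^{j+1}|\na q|^2+\vartheta^{j+3}q^2\big)\\
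&\qquad\leq C\int_0^\tau\!\!\int_\Omega e^{-2\alpha\vartheta}\vartheta^j|q_t+d\Delta q|^2+C\int_0^\tau\!\!\int_{\omega_1}e^{-2\alpha\vartheta}\vartheta^{j+3}q^2
\end{align*}
whenever $\partial_\nu q=0$, $d\in\{1,D\}$ and $j\in\{0,2\}$. The case $j=2$ follows from the case $j=0$ applied to $\vartheta q$.

Apply this inequality to $\varphi$ with $j=2$ and to $\psi$ with $j=0$, and add. By \eqref{adj}, the global integrands on the right are at most
$$Ce^{-2\alpha\vartheta}\big(\vartheta^2|\na\varphi|^2+\vartheta^2\psi^2+|\na\psi|^2+|\Delta\varphi|^2\big).$$
Take $s=s_1\tau$ with $s_1$ large. Since $\vartheta\geq4s_1$, these terms are absorbed on the left. Together with the energy estimate, this gives
$$\|\Phi(0)\|_H^2\leq e^{C/\tau}\int_0^\tau\!\!\int_{\omega_1}(\varphi^2+\psi^2).$$
By duality, there are null controls in $L^2(\omega_1\times I)^2$ that are linear in the datum and have cost $e^{C/\tau}$.

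Use this result on the middle third of $I$. We obtain a controlled solution $Y^1$ that equals the free solution $Y^0=U(\cdot,0)Z$ on the first third and vanishes on the last third. Let $\theta_1\in C_c^\infty(B_r)$ equal $1$ near $\overline{\omega_1}$. Let $\theta_2(t)$ be smooth, equal to $1$ on the first third and to $0$ on the last, with $|\theta_2'|\leq C/\tau$. Then $Y=(1-\theta_1)Y^1+\theta_1\theta_2Y^0$ joins $Z$ to $0$, and
$$k:=\cL Y=\theta_1\theta_2'Y^0+[\cL,\theta_1](\theta_2Y^0-Y^1).$$
This function vanishes outside the middle third, and it involves $Y^1$ only away from $\overline{\omega_1}$. Lemma \ref{wp} gives its smoothness and the stated bounds. \eop

We add sources by the method of Liu, Takahashi and Tucsnak \cite{LTT}; see also \cite{Ma}.

\begin{lemma}\label{source}
Let $K\geq15C_1$ and $\tau=t_2-t_1\leq1$. There is a linear map $(Z,F)\mapsto k$, with $k$ smooth for $t<t_2$ and supported in $B_r$, such that the solution of \eqref{lin} with $Y(t_1)=Z$ satisfies
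$$\|k(t)\|_{C^2}+\|Y(t)\|_X\leq C\rho(t)\big(\|Z\|_X+\|F\|_{\mathcal F}\big),\qquad t\in J.$$
For fixed $K$ and $\tau$, the constant $C$ is uniform.
\end{lemma}

\pf{Proof} Put $r_j=(5/4)^j/\tau$ and $s_j=t_2-1/r_j$, so that $s_0=t_1$ and $s_{j+1}-s_j=1/(5r_j)$. On $[s_j,s_{j+1}]$, let $Y$ be the sum of two solutions. The first has zero initial value, source $F$ and no control; call its final value $Z_{j+1}$. The second starts from $Z_j$, where $Z_0=Z$, and is driven to zero by Lemma \ref{two}. The pieces fit together continuously.

For $j\geq1$ we have $\|Z_j\|_X\leq C\rho(s_{j-1})^2\|F\|_{\mathcal F}$. Hence, on $[s_j,s_{j+1}]$,
$$\|k(t)\|_{C^2}+\|Y(t)\|_X\leq Ce^{(5C_1-8K/5)r_j}\|F\|_{\mathcal F}\leq Ce^{-5Kr_j/4}\|F\|_{\mathcal F}\leq C\rho(t)\|F\|_{\mathcal F}.$$
On $[s_0,s_1]$ the weight $\rho$ has a positive lower bound, and the estimate is immediate. \eop

We now use the structure of the cell equation. Set
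$$\mathbf B=-\na(D\ln\ou+\chi\ow),\qquad\text{so that}\qquad\ou_t+\na\cdot(\ou\mathbf B)=0,\quad\mathbf B\cdot\nu=0.$$
Introduce the operators
$$\mathcal D=\partial_t+\mathbf B\cdot\na,\qquad\mathcal Aq=\ou^{-1}\na\cdot(\ou\na q),\qquad\mathcal M=\Delta+(\mathbf B-2\ov)\cdot\na.$$
For functions $\sigma$ and $q$ with compact support in $\Omega$, put
$$Y[\sigma,q]=\big(\ou\sigma,\ -(q+D\sigma)/\chi\big).$$
The flux $D\na y+\chi y\ov+\chi\ou\na z$ of this pair equals $-\ou\sigma\mathbf B-\ou\na q$. Therefore
\begin{equation}\label{ident}
\cL_1Y[\sigma,q]=\ou(\mathcal D\sigma+\mathcal Aq),\qquad\chi\cL_2Y[\sigma,q]=(\mathcal M-\mathcal D)(q+D\sigma)-\chi\mu\ou\sigma.
\end{equation}
Let $\Xi(s;x,t)$ be the flow of $\mathbf B$, with $\Xi(t;x,t)=x$. Choose $\tau_0\leq1$ so that $\tau_0\|\mathbf B\|_{L^\infty(Q)}\leq r$. During a time $\tau_0$ the flow moves each point by at most $r$.

\begin{lemma}\label{arc}
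There is a uniform $K_0$ such that, if $K\geq K_0$ and $t_2-t_1\leq\tau_0$, there are $Y^\sharp$ and a bounded function $h^\sharp$, both supported in $\overline{B_{5r}}\times J$, with
$$\cL Y^\sharp=(0,h^\sharp),\qquad\|Y^\sharp(t)\|_{C^2}\leq C\rho(t),\qquad h^\sharp\geq0,\qquad h^\sharp\geq\rho\ \text{ in }B_{2r}\times J.$$
For fixed $K$, the bounds on $Y^\sharp$ and $h^\sharp$ are uniform.
\end{lemma}

\pf{Proof} Let $\zeta(x,t)=16r^2-|\Xi(t_2;x,t)-x_0|^2$. Then $\mathcal D\zeta=0$, the set $\{\zeta\geq0\}$ lies in $\overline{B_{5r}}\times J$, and $\zeta\geq7r^2$ in $B_{2r}\times J$. Moreover, $|\na\zeta|$ has a uniform positive lower bound where $0\leq\zeta\leq7r^2$. Define
$$G_0=56|\na\zeta|^2+8\zeta\mathcal A\zeta,\qquad G(x,t)=\int_t^{t_2}\rho(s)\,G_0(\Xi(s;x,t),s)\,ds,$$
$$q=\rho\,\zeta_+^8,\qquad\sigma=\zeta_+^6\,G,\qquad Y^\sharp=Y[\sigma,q].$$
We have $\mathcal Aq=\rho\zeta_+^6G_0=-\mathcal D\sigma$. By \eqref{ident}, $\cL_1Y^\sharp=0$, and $h^\sharp=\cL_2Y^\sharp$ is given by
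\begin{equation}\label{hsharp}
\chi h^\sharp=-\rho'\zeta_+^8+\rho\big(D\zeta_+^6G_0+\mathcal M\zeta_+^8\big)+(D\mathcal M-\chi\mu\ou)(\zeta_+^6G).
\end{equation}
Let $\rho_1(t)=\int_t^{t_2}\rho\,ds\leq\rho(t)$. Then $\|G(t)\|_{C^2}\leq C\rho_1(t)$, which gives the bounds on $Y^\sharp$ and $h^\sharp$. In the rest of the proof the constants are independent of $K$.

Suppose first that $0\leq\zeta\leq\delta_0$, where $\delta_0\leq7r^2$ is small. Then $G_0\geq c_1>0$, and
$$\mathcal M\zeta^8=\zeta^6(56|\na\zeta|^2+8\zeta\mathcal M\zeta)\geq0.$$
Since $\zeta$ is constant along the flow, we also have $G\geq c_1\rho_1$. After decreasing $\delta_0$, it follows that
$$(D\mathcal M-\chi\mu\ou)(\zeta^6G)\geq\zeta^4\big(30D|\na\zeta|^2G-C\rho_1\zeta\big)\geq0.$$
As $\rho'\leq0$, every term of \eqref{hsharp} is nonnegative in this region.

Suppose next that $\zeta\geq\delta_0$. Since $-\rho'=K\rho/(t_2-t)^2\geq K\rho$, we obtain $\chi h^\sharp\geq(K\delta_0^8-C)\rho$. This is at least $\chi\rho$ when $K$ is large. \eop

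\pf{Proof of Proposition \ref{key}} Take $K=\max\{15C_1,K_0\}$. For $(Z,F)\in\mathbb B$, let $Y^1$ and $k$ be given by Lemma \ref{source}. Put
$$\widehat\sigma(x,t)=-\int_t^{t_2}\frac{k_1}{\ou}(\Xi(s;x,t),s)\,ds,\qquad\widehat Y=Y[\widehat\sigma,0].$$
Then $\mathcal D\widehat\sigma=k_1/\ou$, and $\widehat\sigma$ is supported in $B_{2r}$. Since $\rho$ decreases, $\|\widehat\sigma(t)\|_{C^2}\leq C\rho(t)$. By \eqref{ident}, $\cL_1\widehat Y=k_1$. The function $\widehat h=k_2-\cL_2\widehat Y$ is supported in $B_{2r}$ and satisfies $|\widehat h|\leq C_2\rho$, with $C_2$ independent of $(Z,F)$. Set
$$Y=Y^1-\widehat Y+C_2Y^\sharp,\qquad h=\widehat h+C_2h^\sharp,\qquad R=C_2Y^\sharp(t_1)-\widehat Y(t_1).$$
These are affine in $(Z,F)$, and $Y$ solves \eqref{lin} with source $F$ and control $(0,h)$. Lemma \ref{arc} gives $h\geq0$ and the required bounds. Finally, $\int_\Omega y$ is constant and $Y(t_2)=0$. Hence $Y(t_1)\in X_0$, and so $R\in X_0$. \eop

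The dual form of Proposition \ref{key} is an estimate of Harnack type. It runs against the direction in which \eqref{adj} is well posed. Write $[\Phi]$ for the norm of the orthogonal projection of $\Phi\in H$ onto $H_0$.

\begin{lemma}\label{harnack}
Let $0<\tau\leq\tau_0$, and let $\Phi$ be a smooth solution of \eqref{adj} on $J=[t_1,t_1+\tau]\subset[0,T]$ with $\psi\geq0$ in $\omega\times J$. Then
$$[\Phi(t)]\leq C[\Phi(t_1)],\qquad t_1\leq t\leq t_1+\tau/2,$$
where $C$ is uniform for fixed $\tau$. In particular, $[\Phi(0)]>0$ for every one-signed solution.
\end{lemma}

\pf{Proof} Apply Proposition \ref{key} with $Z=0$. Since $Y(t_1+\tau)=0$ and $h\psi\geq0$, identity \eqref{dual} gives
$$\int_J\int_\Omega(g\psi-\mathbf f\cdot\na\varphi)\leq-\langle R,\Phi(t_1)\rangle\leq C[\Phi(t_1)]$$
whenever $\|F\|_{\mathcal F}\leq1$. Taking the supremum over $F$, we get
\begin{equation}\label{L1}
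\int_J\rho^2\big(\|\na\varphi\|_{L^1}+\|\psi\|_{L^1}\big)\,ds\leq C[\Phi(t_1)].
\end{equation}
Let $\xi\in H_0$ and $s\in[t_1+3\tau/4,t_1+7\tau/8]$. Then $U(s,t)\xi$ belongs to $H_0$ and is bounded in $L^\infty$ by $C\|\xi\|_H$. By Poincar\'e's inequality,
$$\langle\xi,\Phi(t)\rangle=\langle U(s,t)\xi,\Phi(s)\rangle\leq C\|\xi\|_H\big(\|\na\varphi(s)\|_{L^1}+\|\psi(s)\|_{L^1}\big).$$
Average in $s$ and use \eqref{L1} to obtain the estimate. If $[\Phi(0)]=0$, iteration with arbitrarily small $\tau$ gives $\psi\equiv0$. \eop

It remains to reach the compact error. For $T_1\leq T$ and $(h,b)\in L^\infty(\omega\times(0,T_1))\times\mathbb R$, put
$$L(h,b)=Y_h(T_1)+(0,b)\in X_0,$$
where $Y_h$ solves \eqref{lin} with $Y_h(0)=0$, $F=0$ and $k=(0,h)$.

\begin{lemma}\label{approx}
Let $T_1>T_*$, and let $\mathcal C\subset X_0$ be compact. There is a continuous affine map $\mathcal H:\xi\mapsto(h,b)$ on $X_0$ such that, for every $\xi\in\mathcal C$, the control $h$ is admissible and $\|L\mathcal H\xi-\xi\|_X\leq1/4$.
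\end{lemma}

\pf{Proof} {\bf Step 1.} Let $T_*<T_0<T_1$. We claim that the convex cone of all $Y_h(T_0)+(0,b)$, with $h$ admissible and $b\in\mathbb R$, is dense in $H_0$. Otherwise some nonzero $\Phi^0\in H_0$ has a nonnegative scalar product with every element of this cone. Let $\Phi$ solve \eqref{adj} with $\Phi(T_0)=\Phi^0$. It is smooth for $t<T_0$. Since $b$ is arbitrary, $\int_\Omega\psi=0$. By \eqref{dual}, $\psi\geq0$ in $\omega\times(0,T_0)$. The definition of $T_*$ forces $\psi\equiv0$. Then $\na\cdot(\ou\na\varphi)=0$ with $\partial_\nu\varphi=0$, so $\varphi$ is constant in space. Hence $\Phi^0=0$, a contradiction.

Now let $\xi\in X_0$. By Lemma \ref{wp}(a), $U(T_1,T_0)\xi\to\xi$ in $X$ as $T_0\uparrow T_1$. Also, $U(T_1,T_0)$ is bounded from $H$ to $X$. Using controls that vanish after $T_0$, we conclude that the values $L(h,b)$ with $h$ admissible are dense in $X_0$.

{\bf Step 2.} As $s\to0$, $\mathbf S(s)\xi\to\xi$ uniformly on $\mathcal C$. Fix a small $s$ and truncate the eigenfunction expansion of $\mathbf S(s)\xi$. This gives $\xi_1,\dots,\xi_N\in X_0$ and continuous linear forms $\ell_i$ such that, after rescaling,
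$$|\ell_i(\xi)|\leq1,\qquad\Big\|\xi-\sum_{i=1}^N\ell_i(\xi)\xi_i\Big\|_X\leq\frac18\qquad(\xi\in\mathcal C).$$
By Step 1, choose admissible $h_i^\pm$ and real $b_i^\pm$ with $\|L(h_i^\pm,b_i^\pm)\mp\xi_i\|_X\leq1/(8N)$. The map
$$\mathcal H\xi=\sum_{i=1}^N\Big(\frac{1+\ell_i(\xi)}2(h_i^+,b_i^+)+\frac{1-\ell_i(\xi)}2(h_i^-,b_i^-)\Big)$$
has the required properties. \eop

\section{The proofs of the main results}

\pf{Proof of Theorem \ref{t1}} {\bf Step 1.} We prove (i). Choose $T_1\in(T_*,T)$ with $T-T_1\leq\tau_0$, and let $J=[T_1,T]$. Extend $\rho$ to $[0,T_1]$ by the constant $\rho(T_1)$, and define $\mathcal F$ and $\mathbb B$ on the whole interval $[0,T]$. We give $X_0\times\mathcal F$ the maximum norm, so that $\mathbb B$ is its closed unit ball. An affine map that is bounded by $M$ on $\mathbb B$ is $M$-Lipschitz there.

After adding a constant to $w_0$, we may write the initial error as $\varepsilon Y^0$, with $Y^0\in X_0$ and $\|Y^0\|_X=1$. By Poincar\'e's inequality, this $\varepsilon$ can be taken comparable to the one in Definition \ref{def}. We look for an error $\varepsilon Y$ and a control $\varepsilon h$. Thus $Y$ must solve \eqref{lin} with $F=\varepsilon\mathcal N(Y)$ and $k=(0,h)$.

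Let $(Z,F)\in\mathbb B$. On $J$, let $Y,h,R$ be given by Proposition \ref{key}. On $[0,T_1]$, let $V$ solve \eqref{lin} with $V(0)=Y^0$, source $F$ and no control. Put
$$\xi=R-V(T_1).$$
All these $\xi$ lie in one compact set $\mathcal C\subset X_0$, independent of $Y^0$, $Z$ and $F$. Indeed, $R$ is bounded in $C^2$. For each small $s>0$, Lemma \ref{wp} shows that $V(T_1)$ lies within $Cs^{1-\gamma}$, in $X$, of $U(T_1,T_1-s)V(T_1-s)$, which is also bounded in $C^2$.

Let $(h,b)=\mathcal H\xi$ be given by Lemma \ref{approx}. On $[0,T_1)$, use this $h$ and set $Y=V+Y_h+(0,b)$. The one-sided limits of $Y$ at $T_1$ are
$$Y(T_1^-)=R+Z',\qquad Y(T_1^+)=R+Z,\qquad\text{where }Z'=L\mathcal H\xi-\xi.$$
The control $h$ is admissible on $(0,T)$. The quantities $Y$ and $Z'$ are affine in $(Z,F)$, and
\begin{equation}\label{bounds}
\|Z'\|_X\leq\tfrac12,\qquad\|Y(t)\|_X\leq C\rho(t),\qquad0\leq h\leq C.
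\end{equation}
Since $\mathcal N$ is quadratic, the map $(Z,F)\mapsto\mathcal N(Y)\in\mathcal F$ is bounded and Lipschitz on $\mathbb B$, independently of $Y^0$. For small $\varepsilon$,
$$(Z,F)\longmapsto\big(Z',\varepsilon\mathcal N(Y)\big)$$
is therefore a contraction of $\mathbb B$.

At the fixed point, $Y$ is continuous at $T_1$ and solves the nonlinear problem, with $Y(0)=Y^0+(0,b)$ and $Y(T)=0$. Hence
$$(u,w)=(\ou,\ow)+\varepsilon Y-(0,\varepsilon b)$$
solves \eqref{sys} with the given data and the control $\varepsilon h$, and it satisfies \eqref{target}. By \eqref{bounds}, $0\leq\varepsilon h\leq C\varepsilon$ and $u\geq\min_{\overline Q}\ou-C\varepsilon>0$.

{\bf Step 2.} We prove (ii). Let $\Phi$ be one-signed on an interval containing $[0,T]$. By Lemma \ref{harnack}, there is $Y^0\in X_0$ with $\langle Y^0,\Phi(0)\rangle=1$. Suppose that an admissible $h$ achieves \eqref{target} from the data $(\ou,\ow)(0)+\varepsilon Y^0$, and let $Y=(u-\ou,w-\ow)$. Then $y(T)=0$ and $z(T)$ is constant. Since $\int_\Omega\psi=0$, identity \eqref{dual} gives
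\begin{equation}\label{obstruction}
\varepsilon+\int_Qh\psi=\int_Q\big(\chi y\na z\cdot\na\varphi+|\na z|^2\psi\big)\leq C\int_Q(y^2+|\na z|^2).
\end{equation}
If $\|h\|_{L^\infty}\leq C\varepsilon$, the right side is $O(\varepsilon^2)$ by \eqref{small}. The left side is at least $\varepsilon$, which is impossible for small $\varepsilon$.

{\bf Step 3.} We prove (iii), with the same data. If $|y|+|z|\leq\eta$ and $\eta$ is small, the nonlinear terms in \eqref{energy} are absorbed on the left, and $\int_\Omega hz\leq\eta\int_\Omega h$. Gronwall's inequality gives
$$\int_Q(y^2+|\na z|^2)\leq C\varepsilon^2+C\eta\int_Qh.$$
Insert this in \eqref{obstruction}, and choose $\eta$ so that $C\eta\leq\min_{\overline\omega\times[0,T]}\psi$. We again obtain $\varepsilon\leq C\varepsilon^2$.

Finally, suppose that $\overline\omega\neq\oO$. Choose $\psi^0\in C(\oO)$ of mean zero with $\psi^0=1$ on $\overline\omega$, and solve \eqref{adj} with $\Phi(2T)=(0,\psi^0)$. This solution is smooth on $[0,T]$. By Lemma \ref{wp}(a), $\psi\geq1/2$ on $\overline\omega\times[0,T]$ when $T$ is small. \eop

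We turn to the homogeneous trajectory. After multiplying $\varphi$ by $\chi m$, the adjoint system reads
\begin{equation}\label{const}
-\varphi_t=D\Delta\varphi+a^2\psi,\qquad-\psi_t=\Delta\psi+\Delta\varphi.
\end{equation}
This is \eqref{adj} with $\chi=\ou=1$, $\ov=0$ and $\mu=a^2$. So Lemmas \ref{wp} and \ref{harnack} apply uniformly for $0\leq a\leq a_0$ and on every time interval of length one. When $\int_\Omega\psi=0$, the mean of $\varphi$ is constant, and we take it to be zero.

The component $\Phi_\lambda$ of $\Phi$ in $E_\lambda\times E_\lambda$ satisfies $\Phi_\lambda'=A_\lambda\Phi_\lambda$, where
$$A_\lambda=\begin{pmatrix}D\lambda&-a^2\\ \lambda&\lambda\end{pmatrix},\qquad P_\lambda(\Lambda):=\det(\Lambda-A_\lambda)=(\Lambda-\lambda)(\Lambda-D\lambda)+a^2\lambda.$$
The roots of $P_\lambda$ are real if and only if $4a^2\leq(D-1)^2\lambda$. Their real parts are at least $D_0\lambda$, where $D_0=\min\{1,D\}$. Unitary triangularization gives
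\begin{equation}\label{decay}
\|e^{-sA_\lambda}\|\leq C(1+s\lambda)e^{-D_0\lambda s},\qquad s\geq0.
\end{equation}

\begin{lemma}\label{finite}
The sets $\cS$ and $\mathcal E$ are finite, and $\mathcal E$ is empty if $D=1$.
\end{lemma}

\pf{Proof} The mean of $e\in E_\lambda$ over the boundary of a ball $B(x,s)\Subset\Omega$ equals $j_n(s\sqrt\lambda)e(x)$. Here $j_n$ is the radial solution of $-\Delta j=j$ in $\mathbb R^n$ with $j(0)=1$. Let $\kappa_n$ be its first positive zero.

Suppose that $\lambda,\lambda'>(\kappa_n/r)^2$ and that $e\in E_\lambda+E_{\lambda'}$ is nonnegative in $\omega$. Taking successive spherical means with radii $\kappa_n/\sqrt\lambda$ and $\kappa_n/\sqrt{\lambda'}$ gives zero throughout $B_r$. Hence $e$ vanishes on a translate of $B_r$, and $e=0$ by analyticity. So $\cS$ is finite, and every pair contributing to $\mathcal E$ has $\min\{\lambda,\lambda'\}\leq(\kappa_n/r)^2$. The number \eqref{res} is positive only when $\lambda/\lambda'$ lies strictly between $D$ and $1/D$. Both claims about $\mathcal E$ follow. \eop

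The next lemma uses a device from the oscillation theory of almost periodic functions; compare \cite{HK}.

\begin{lemma}\label{filter}
Let $\Phi$ be a one-signed solution of \eqref{const} on $[0,T]$, or on $[0,\infty)$ if $T=\infty$. Suppose that $P_\lambda$ has roots $\alpha\pm i\beta$, with $\beta>0$ and $T>\pi/\beta$. Then
$$\widetilde\Phi(t)=\Phi(t)+e^{-\alpha\pi/\beta}\Phi(t+\pi/\beta)$$
is one-signed on the interval shortened by $\pi/\beta$. Its component $\widetilde\Phi_\lambda$ vanishes, and so does every component that vanishes for $\Phi$.
\end{lemma}

\pf{Proof} We have $e^{\pi A_\lambda/\beta}=-e^{\alpha\pi/\beta}I$, so $\widetilde\Phi_\lambda=0$. Also, $\widetilde\psi\geq\psi\geq0$ in $\omega$. It remains to show that $\psi$ cannot vanish in $\omega$ on an open time interval. By \eqref{decay}, for $t<T$ the series $\sum_\lambda\cosh(s\sqrt\lambda)\psi_\lambda(x,t)$ defines a harmonic function of $(x,s)\in\Omega\times\mathbb R$. Thus $\psi(\cdot,t)$ is analytic, and it would vanish in all of $\Omega$ on that time interval. By \eqref{const}, so would $\varphi$. Then every $\Phi_\lambda$ would be identically zero, a contradiction. \eop

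\begin{lemma}\label{limit}
Let $a_j\to a\geq0$ and $T_j\to\infty$. Let $\Phi^j$ be one-signed solutions of \eqref{const} on $[0,T_j]$ with parameter $a_j$. Suppose that $\Phi_\lambda^j=0$ for all $\lambda$ in a fixed set $\mathcal R$. Then there are $\Lambda\in\mathbb R$ and a nonzero function
$$e\in\bigoplus\{E_\lambda:\ \lambda\notin\mathcal R,\ P_\lambda(\Lambda)=0\}$$
with $e\geq0$ in $\omega$. Here $P_\lambda$ is formed with the parameter $a$.
\end{lemma}

\pf{Proof} Normalize $\|\Phi^j(0)\|_H=1$. Iterating Lemma \ref{harnack}, we get
$$\|\Phi^j(t)\|_H\leq Ce^{Ct},\qquad0\leq t\leq T_j-1.$$
By Lemma \ref{wp}(c), a subsequence converges smoothly on compact subsets of $\oO\times[0,\infty)$. The limit $\Phi$ satisfies $\|\Phi(0)\|_H=1$ and the same exponential bound. Its components with $\lambda\in\mathcal R$ vanish. It is one-signed on $[0,\infty)$, since $\psi\equiv0$ would imply $\varphi\equiv0$.

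Let $s\to\infty$ in $\Phi_\lambda(0)=e^{-sA_\lambda}\Phi_\lambda(s)$. By \eqref{decay}, $\Phi_\lambda=0$ whenever $D_0\lambda>C$. So $\Phi$ has finitely many components. By Lemma \ref{filter} we may remove those with nonreal roots. What remains has the form
$$\psi(x,t)=\sum_{\Lambda}\big(e_{\Lambda,0}(x)+t\,e_{\Lambda,1}(x)\big)e^{\Lambda t}\not\equiv0.$$
The sum is finite, each $\Lambda$ is real, and its coefficients lie in the space described in the statement. The coefficient of the dominant nonzero term as $t\to\infty$ is nonnegative in $\omega$. \eop

\pf{Proof of Theorem \ref{t2}} We claim that $T_*=\infty$ if and only if, for some real $\Lambda$, a nonzero function
$$e=\sum_{P_\lambda(\Lambda)=0}e_\lambda,\qquad e_\lambda\in E_\lambda,$$
is nonnegative in $\omega$. If $T_*=\infty$, such a function is given by Lemma \ref{limit} with $\mathcal R=\emptyset$. Conversely, given $e$, the pair
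$$\varphi=e^{\Lambda t}\sum_\lambda\frac{\Lambda-\lambda}\lambda\,e_\lambda,\qquad\psi=e^{\Lambda t}\sum_\lambda e_\lambda$$
is one-signed on every interval.

As a polynomial in $\lambda$,
$$P_\lambda(\Lambda)=D\lambda^2-\big((1+D)\Lambda-a^2\big)\lambda+\Lambda^2.$$
So at most two eigenvalues occur in $e$. A function $e$ with a single component exists if and only if $P_\lambda$ has real roots for some $\lambda\in\cS$, that is, $4a^2\leq(D-1)^2\lambda_\omega$. Two distinct eigenvalues share a real root if and only if that root is $\sqrt{D\lambda\lambda'}$ and $a^2$ equals \eqref{res}. Hence $T_*=\infty$ exactly when \eqref{thr} fails. The last assertion follows from Lemma \ref{finite}. \eop

\pf{Proof of Theorem \ref{t3}} For $D=1$ the roots of $P_\lambda$ are $\lambda\pm ia\sqrt\lambda$.

{\bf Step 1.} Suppose that the upper bound fails. Then there are $a_j\in(0,a_0]$, which we may assume to converge to some $a\geq0$, and one-signed solutions on intervals $[0,T_j]$ with
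$$T_j-\frac\pi{a_j}\sum_{\lambda\in\cS}\frac1{\sqrt\lambda}\longrightarrow\infty.$$
Apply Lemma \ref{filter} once for each $\lambda\in\cS$, and then Lemma \ref{limit} with $\mathcal R=\cS$. A real root $\Lambda$ of $P_\lambda$ requires $a=0$ and $\lambda=\Lambda$. So we obtain a nonzero $e\in E_\lambda$, with $\lambda\notin\cS$, that is nonnegative in $\omega$. This contradicts the definition of $\cS$.

{\bf Step 2.} For the lower bound we let the modes of $\cS^+$ dominate one after another. We may assume that $\cS^+=\{\lambda_1<\dots<\lambda_N\}$ is nonempty. Choose $e_j\in E_{\lambda_j}$ and $M$ with $1\leq e_j\leq M$ on $\overline\omega$. Let $\varkappa>0$ be a lower bound for the gaps $\lambda_{j+1}-\lambda_j$, and put
$$\beta_j=a\sqrt{\lambda_j},\qquad\ell=\frac{\pi NM}\varkappa\sqrt{\frac{\lambda_N}{\lambda_1}}.$$
If $\pi/\beta_N\leq2\ell$, then $\sum_j\pi/\beta_j\leq2N\ell\sqrt{\lambda_N/\lambda_1}$, and the bound is trivial with this constant.

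Otherwise let $t_0=0$, $t_j=t_{j-1}+\pi/\beta_j-2\ell$ and $I_j=[t_{j-1},t_j]$. Choose positive multiples $\Theta_j(t)$ of $e^{\lambda_jt}$ such that $\Theta_j(t_j)=\Theta_{j+1}(t_j)$. The function
$$\psi(x,t)=\sum_{j=1}^N\Theta_j(t)\sin\big(\beta_j(t-t_{j-1}+\ell)\big)\,e_j(x)$$
is the second component of a solution of \eqref{const}, with $\varphi_\lambda=(\psi_\lambda'-\lambda\psi_\lambda)/\lambda$.

Let $x\in\overline\omega$ and $t\in I_j$. The $j$th sine is at least $\sin(\beta_j\ell)\geq2\beta_1\ell/\pi$. For $i\neq j$, let $d_i$ be the distance from $t$ to $I_i$. Then $\Theta_i(t)\leq e^{-\varkappa d_i}\Theta_j(t)$. The $i$th sine is positive on $I_i$, so it is at least $-\beta_id_i$ at $t$. Since $d_ie^{-\varkappa d_i}\leq1/\varkappa$,
$$\psi(x,t)\geq\Theta_j(t)\Big(\frac{2\beta_1\ell}\pi-\frac{NM\beta_N}\varkappa\Big)=\Theta_j(t)\,\frac{NM\beta_N}\varkappa>0.$$
Hence $T_*\geq t_N=\sum_j\pi/\beta_j-2N\ell$. \eop

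\pf{Proof of Theorem \ref{t4}} By parabolic regularity and interpolation, the shifted coefficients $(\ou,\ov)(\cdot+t_0)$ converge to $(m,0)$ as $t_0\to\infty$, with all derivatives, on bounded time intervals. By Theorem \ref{t2}, we can fix $T'$ larger than the critical time of $(m,0)$.

We claim that Step 1 of the proof of Theorem \ref{t1} applies on $[0,T']$ to all the shifted trajectories with $t_0$ large, with constants independent of $t_0$. The constants in Lemma \ref{wp} and Proposition \ref{key} are uniform. So we may use the same $T_1$, the same weight $\rho$ and the same compact set $\mathcal C$ for these trajectories and for $(m,0)$. Construct $\mathcal H$ by Lemma \ref{approx} for $(m,0)$. The operator $L$ of the shifted trajectory converges in norm to that of $(m,0)$: apply Lemma \ref{wp}(a), treating the difference of the coefficients as a source. Therefore $\|L\mathcal H\xi-\xi\|_X\leq1/2$ on $\mathcal C$ for large $t_0$, and \eqref{bounds} holds with a fixed constant. This proves the claim.

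For large $T$, put $t_0=T-T'$ and use no control on $(0,t_0)$. The solution and the trajectory have the same mass, and both relax to $m$. Their distance at time $t_0$, measured as in Definition \ref{def}, thus tends to zero. By the claim, an admissible control on $(t_0,T)$, bounded by a fixed multiple of this distance, achieves \eqref{target} with $u>0$ on $[t_0,T]$. On $[0,t_0]$ we have $u\geq0$ by the maximum principle. The assertion for $n=1$ is Proposition \ref{oned}. \eop

\end{document}
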